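# A Short Convergence Analysis for Stochastic Non-convex Inf-Projection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Xu, Zhang, Wang and Yang (2020) showed that two stochastic algorithms, MSPG and St-SPG, find a (nearly) $\epsilon$-stationary point of a non-convex inf-projection problem with $O(\epsilon^{-4/\nu})$ samples. Here $\nu$ is the Hölder exponent of the gradient of the conjugate of the inner function. We give a short, self-contained proof for the same algorithms in all three of their settings. One inequality for a proximal step replaces three separate analyses, and one use of Fenchel inversion replaces all arguments based on uniform convexity. The proof recovers their explicit constant for St-SPG with one boundedness assumption fewer. It also covers subproblems that mix smooth and non-smooth terms. Where a printed statement needs a qualification, an example shows why.

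## 1 Introduction

This paper revisits the convergence theory of stochastic first-order methods for the problem

$$\min_{x\in X} F(x):=\min_{y\in Y} f(x,y),\qquad f(x,y)=g(x)+h(y)-\langle y,\ell(x)\rangle. \tag{1}$$

The set $X\subseteq\mathbb R^d$ is closed and convex, $g$ is lower semicontinuous, $\ell$ is a differentiable map into $\mathbb R^m$, and $h$ is convex with domain $Y$. The conjugate $h^*$ has a $\nu$-Hölder continuous gradient, as happens when $h$ is uniformly convex of order $1+1/\nu$. The main result of Yan et al. (2020), cited below as [Y], is the complexity bound in Table 1.

**Table 1.** The three settings of [Y], where $\nu$ is written $v$. In all of them $\ell$ is Lipschitz. Remark 4 discusses constraints in the second row.

| $g$ | $\ell$ | Algorithm | Complexity | In [Y] | Here |
|---|---|---|---|---|---|
| smooth | smooth | MSPG | $O(\epsilon^{-4/\nu})$ | Thm. 2 | Thm. 1 |
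| smooth, convex | convex | St-SPG | $O(\epsilon^{-4/\nu})$ | Thm. 3, Cor. 4 | Thm. 2, Cor. 3(b,c) |
| Lipschitz, convex | smooth, convex | St-SPG | $O(\epsilon^{-4/\nu})$ | Thm. 3, Cor. 5 | Thm. 2, Cor. 3(a) |

**Smooth functions.** MSPG applies the mini-batch proximal gradient method (Ghadimi et al., 2016) to $f$. The analysis in [Y] bounds a subgradient of $f$, following Xu et al. (2019a), and transfers the bound to $F$. For the transfer it first proves a duality lemma that turns Hölder continuity of $\nabla h^*$ into uniform convexity of $h$. It also invokes a theorem on subgradients of parametric minima.

**DC and bi-convex functions.** Let $g$ and the components of $\ell$ be convex. Then $F$ is a difference of convex (DC) functions if $Y\subseteq\mathbb R^m_+$, and $f$ is bi-convex if $Y\subseteq\mathbb R^m_-$. St-SPG solves regularized subproblems in stages, in the manner of Davis and Grimmer (2019) and Xu et al. (2019b). Its inner solver is analyzed twice in [Y]. The smooth case rests on an external lemma, and the non-smooth case needs a separate induction that confines the iterates. Two further transfer arguments follow.

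Later work on related problems (Hu et al., 2024; Chayti and Jaggi, 2026) studies other algorithms under other hypotheses, and we know of no second proof of Table 1. We ask how much of the above machinery is needed. **Our contributions** are the following.

- First, we remove uniform convexity from the analysis. The optimality conditions of both algorithms supply a subgradient $s\in\partial h(y)$ close to $\ell(x)$. Since $y=\nabla h^*(s)$, the Hölder assumption applies directly. This replaces the duality lemma, the theorem on parametric minima and the three transfer arguments.
- Second, we analyze the proximal step only once. Noise and non-smoothness enter through the same linear error term. The objective and the regularizer are then evaluated at the same point, so the iterates need not be confined. We show that every subproblem of St-SPG, smooth or not, has such an error term.

The tools are known, and what we add is their use to shorten this proof. Upper models with a linear error term appear in Lan (2012), and the three-point inequality in Chen and Teboulle (1993). Linearly weighted telescoping follows Lacoste-Julien et al. (2012) and, for proximal methods, Davis and Drusvyatskiy (2019). The sampling weights and Lemma 3 come from Chen et al. (2019). Pairing a descent inequality with a subgradient bound is the scheme of Attouch et al. (2013), and our subgradient for MSPG is that of Xu et al. (2019a). From [Y] we keep the algorithms and the choice of $f$ as the potential. No convergence result from these papers is used.

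## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We write $I_X$ for the indicator of $X$, $N_X$ for its normal cone and $\nabla\ell$ for the Jacobian. A map is $L$-smooth if its derivative is $L$-Lipschitz.

The symbol $\partial$ denotes the Fréchet subdifferential. It is contained in the limiting subdifferential, so our bounds hold for both. By definition, it contains $0$ at a minimizer, and adding a differentiable function shifts it by the gradient. We also use Fenchel inversion: for closed proper convex $h$, we have $s\in\partial h(y)$ if and only if $y\in\partial h^*(s)$ (Rockafellar, 1970, Theorem 23.5).

Our hypotheses are Assumption 1 of [Y] together with the Lipschitz condition common to all rows of Table 1. All oracles are unbiased and use fresh samples. "Variance" means the expected squared norm of the error.

**Assumption 1.**

1. $h$ is closed, proper and convex, and $\|\nabla h^*(s)-\nabla h^*(s')\|\le L_*\|s-s'\|^\nu$ with $\nu\in(0,1]$. The map $\ell$ is continuously differentiable, with $\|\nabla\ell\|\le G_\ell$ on $X$.
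2. The oracle $\partial g(x;\xi)$ has variance at most $\sigma^2$ if $g$ is smooth, and second moment at most $\sigma^2$ otherwise.
3. The same alternative holds for $\ell$ and $\nabla\ell(x;\xi)$. The oracle $\ell(x;\xi)$ has variance at most $\sigma^2$.
4. In Section 4 only, the oracle $\partial h(y;\xi)$ has second moment at most $\sigma^2$ on $Y$.
5. $\sup f-\inf f\le M$ on $X\times Y$.

Put $\psi=h^*\circ\ell$, so that $F=g-\psi$ with $\psi$ differentiable. We include the constraint in the subdifferential:

$$\partial F(x):=\partial(F+I_X)(x)=\partial(g+I_X)(x)-\nabla\psi(x). \tag{2}$$

For smooth $g$ we write $\nabla F=\nabla g-\nabla\psi$.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$. It is *nearly $\epsilon$-stationary* if it lies within $O(\epsilon)$ of such a point.

Three lemmas serve both algorithms. All proofs are in the appendix. The first lemma passes from $f$ to $F$.

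**Lemma 1.** *If $x\in X$ and $s\in\partial h(y)$, then*
$$\|\nabla\psi(x)-\nabla\ell(x)^\top y\|\le G_\ell L_*\|s-\ell(x)\|^\nu .$$

The second describes one proximal step along an inexact gradient $\zeta$.

**Lemma 2.** *Let $r$ be closed, proper and $\gamma$-strongly convex, where $\gamma\ge0$. Let $z\in\operatorname{dom}r$, and suppose that for some $B,L\ge0$,*
$$\varphi(u)\le\varphi(z)+\langle\zeta,u-z\rangle+B\|u-z\|+\tfrac L2\|u-z\|^2\qquad(u\in\operatorname{dom}r). \tag{3}$$
*Let $\eta>0$ satisfy $\eta L<1$, and let $z^+$ minimize $\langle\zeta,u\rangle+r(u)+\frac1{2\eta}\|u-z\|^2$. Then for all $u\in\operatorname{dom}r$,*
$$(\varphi+r)(z^+)+\frac{1/\eta+\gamma}{2}\|u-z^+\|^2\le\varphi(z)+\langle\zeta,u-z\rangle+r(u)+\frac{\|u-z\|^2}{2\eta}+\frac{\eta B^2}{2(1-\eta L)}.$$

The third turns descent with error $O(1/k)$ into a rate. For a horizon $K$ and $\alpha\ge1$, the output index $\tau$ is drawn independently of the run with

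$$\Pr(\tau=k)=k^\alpha\Big/\sum_{j=1}^K j^\alpha,\qquad k=1,\dots,K. \tag{4}$$

**Lemma 3.** *Let $A\ge0$ and $\Phi_1,\dots,\Phi_{K+1}\in[0,M]$. If $a_k\le\Phi_k-\Phi_{k+1}+A/k$ for $k\le K$, then $\mathrm E\,a_\tau\le(\alpha+1)(M+A)/K$.*

## 3 The Mini-batch Method for Smooth Functions

Write $w=(x,y)$ and $f_0(w)=g(x)-\langle y,\ell(x)\rangle$. Neither $g$ nor $\ell$ needs to be convex in this section.

> **Algorithm 1 (MSPG, [Y]).** Choose $w_0\in X\times Y$ and $\eta,b>0$. For $t=1,\dots,T$, let $\zeta_t$ be the mean of $\lceil bt\rceil$ independent stochastic gradients of $f_0$ at $w_{t-1}$, and set
> $$w_t=\arg\min_{w=(x,y)\in X\times Y}\ \langle\zeta_t,w\rangle+h(y)+\tfrac1{2\eta}\|w-w_{t-1}\|^2 .$$

The update is a projection in $x$ and a proximal step in $y$. Lemma 2 shows that it decreases $f$ up to noise. By Lemma 3 the steps become short, and Lemma 1 converts a short step into stationarity of $F$.

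**Theorem 1.** *Let Assumption 1 hold. Let $g$ be $L_g$-smooth, $\ell$ be $L_\ell$-smooth, and $\|y\|\le D$ on $Y$. Put $L=L_g+DL_\ell+G_\ell$, take $\eta<1/L$, and draw $\tau$ by (4) with horizon $T$. Then*
$$\mathrm E\operatorname{dist}(0,\partial F(x_\tau))^2=O(T^{-\nu}).$$
*Hence $\mathrm E\operatorname{dist}(0,\partial F(x_\tau))\le\epsilon$ after $T=O(\epsilon^{-2/\nu})$ iterations, which use $O(\epsilon^{-4/\nu})$ samples.*

**Remark 1.** The step sizes of [Y] satisfy $\eta<1/(2L')$ with $L'^2\ge2L_g^2+4D^2L_\ell^2+G_\ell^2$. They are covered, since $L\le2L'$ by Cauchy–Schwarz.

The law of $\tau$ is left open in their theorem and is uniform in their proof. For uniform $\tau$, our complexity bound still holds for every $\nu$, and the mean-square bound holds for $\nu<1$ (Appendix A.4). For $\nu=1$ the mean-square bound becomes $O(\log T/T)$, and this logarithm is unavoidable (Example 1).

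## 4 The Stagewise Method for Non-Smooth Functions

Now let $g$ and the components of $\ell$ be convex. Let $Y$ be closed and contained in $\mathbb R^m_+$ (the DC case) or in $\mathbb R^m_-$ (the bi-convex case). At stage $k$ define

$$f_x^k(x)=g(x)-\langle y_k,\ell_k(x)\rangle,\qquad f_y^k(y)=h(y)-\langle y,\ell(x_{k+1})\rangle .$$

Here $\ell_k(x)=\ell(x_k)+\nabla\ell(x_k)(x-x_k)$ in the DC case, and $\ell_k=\ell$ in the bi-convex case. Both functions are convex, and they inherit stochastic subgradients from Assumption 1.

> **Algorithm 2 (St-SPG, [Y]).** Choose $(x_1,y_1)\in X\times Y$ and $\gamma,\mu>0$. For $k=1,\dots,K$, set
> $$x_{k+1}=\mathrm{SPG}(f_x^k,x_k,X,\lceil k/\gamma\rceil+1,\gamma),\qquad y_{k+1}=\mathrm{SPG}(f_y^k,y_k,Y,\lceil k/\mu\rceil+1,\mu).$$
>
> **Algorithm 3 ($\mathrm{SPG}(\varphi,z_1,\Omega,T,\gamma)$).** For $t=1,\dots,T-1$, draw a stochastic subgradient $\zeta_t$ of $\varphi$ at $z_t$, put $\eta_t=4/(\gamma t)$, and set
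> $$z_{t+1}=\arg\min_{z\in\Omega}\ \langle\zeta_t,z\rangle+\tfrac\gamma2\|z-z_1\|^2+\tfrac1{2\eta_t}\|z-z_t\|^2 .$$
> Return $\hat z=\sum_{t=1}^T tz_t\big/\sum_{t=1}^T t$.

These stage lengths and step sizes are the ones used in the proof of Theorem 3 of [Y]. The following notion lets us treat all subproblems together.

**Definition 2.** Let $\varphi$ be convex on $\Omega$, with a stochastic subgradient $\zeta(z;\xi)$ of bounded variance. It has *model error $\beta$* if, for every $z\in\Omega$, inequality (3) holds on $\Omega$ with $\zeta=\zeta(z;\xi)$, $L=0$ and a random $B=B(z;\xi)$ satisfying $\mathrm EB^2\le\beta^2$.

**Lemma 4.** *Let Assumption 1 hold and $\|y_k\|\le D$. Then $f_y^k$ has model error $\beta_y=3\sigma$, and $f_x^k$ has model error*
$$\beta_x=2\sigma+2D(\sigma+G_\ell)+\begin{cases}2(M+DG_\ell)+L_g/2&\text{if $g$ is $L_g$-smooth},\\0&\text{otherwise.}\end{cases}$$
*If $\partial g(x;\xi)$ and $\nabla\ell(x;\xi)$ both have second moment at most $\sigma^2$, one may take $\beta_x=2\sigma(1+D)$.*

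The outer loop needs only a descent inequality from each call to SPG, and we prove that inequality directly.

**Proposition 1.** *Let $\varphi$ be closed and convex, with model error $\beta$ on a closed convex set $\Omega$. Let $z_*$ minimize $\varphi+\frac\gamma2\|\cdot-z_1\|^2$ over $\Omega$. For $T\ge2$, the output of SPG satisfies*
$$\frac\gamma4\,\mathrm E\big[\|z_*-z_1\|^2+\|\hat z-z_1\|^2\big]\le\varphi(z_1)-\mathrm E\varphi(\hat z)+\frac{17\beta^2}{4\gamma(T-1)}.$$

Denote the exact solutions of the two subproblems by

$$v_k=\arg\min_{x\in X}f_x^k(x)+\tfrac\gamma2\|x-x_k\|^2,\qquad u_k=\arg\min_{y\in Y}f_y^k(y)+\tfrac\mu2\|y-y_k\|^2 .$$

**Theorem 2.** *Let Assumption 1 hold, and let $\|y_k\|\le D$ for all $k\le K$. For any $\gamma,\mu>0$ and $\alpha\ge1$, with $\tau$ drawn by (4),*
$$\begin{aligned}&\gamma\,\mathrm E\big[\|x_\tau-v_\tau\|^2+\|x_{\tau+1}-x_\tau\|^2\big]+\mu\,\mathrm E\big[\|y_\tau-u_\tau\|^2+\|y_{\tau+1}-y_\tau\|^2\big]\\&\qquad\le\frac{(\alpha+1)\big(4M+17\beta_x^2+17\beta_y^2\big)}{K}.\end{aligned}$$
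*The two brackets dominate $\frac12\|x_{\tau+1}-v_\tau\|^2$ and $\frac12\|y_{\tau+1}-u_\tau\|^2$, respectively. If $\partial g(x;\xi)$ and $\nabla\ell(x;\xi)$ have second moment at most $\sigma^2$, the right side can be replaced by*
$$\frac{4(M+2G_0)(\alpha+1)}{K},\qquad G_0=34\sigma^2(1+D^2).$$

**Remark 2.** The second-moment case is the one written out in [Y], with $G=17\max\{2\sigma^2+2D^2\sigma^2,\,2\sigma^2+2D^2\}\ge G_0$. Their hypothesis $\mathrm E\|\ell(x_{k+1};\xi)\|^2\le D^2$ is not needed here.

Their bound is printed with $G^2$ where their argument produces $G$. Theorem 2 implies the printed form when $G\ge1$, and that form can fail for small $G$ (Example 2). If $g$ has only a variance bound and $\gamma$ is arbitrary, the constant must be enlarged (Example 3).

**Remark 3.** For $L$-smooth subproblems with $\gamma\ge3L$, [Y] also offers the rule $\eta_t=3/(\gamma(t+1))$. The same proof covers this rule, at the cost of a factor of at most $9/4$ (Appendix B.2).

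Lemma 1 now gives the last two rows of Table 1.

**Corollary 3.** *Under the hypotheses of Theorem 2, $\mathrm E\|x_\tau-v_\tau\|=O(K^{-1/2})$. Moreover, each of the following is $O(K^{-\nu/2})$:*

- *(a) $\mathrm E\operatorname{dist}(0,\partial F(v_\tau))$, if $\ell$ is $L_\ell$-smooth or the problem is bi-convex;*
- *(b) $\mathrm E\operatorname{dist}(0,\nabla F(x_\tau)+N_X(v_\tau))$, if $g$ is $L_g$-smooth and the problem is DC;*
- *(c) $\mathrm E\|\nabla F(x_\tau)\|$, if $g$ is $L_g$-smooth and $X=\mathbb R^d$.*

*Thus $K=O(\epsilon^{-2/\nu})$ stages make the relevant quantity at most $\epsilon$ and give $\mathrm E\|x_\tau-v_\tau\|=O(\epsilon^{1/\nu})$. They take $O(\epsilon^{-4/\nu})$ iterations in total.*

**Remark 4.** Corollary 4 of [Y] asserts (c) without restricting $X$, but its proof uses an optimality condition with no normal cone. With constraints the assertion is false (Example 4). Parts (a) and (b) give constrained substitutes in the bi-convex and DC cases, respectively.

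## 5 Application to Variance Regularization

The motivating example of [Y] penalizes the empirical variance of losses $l_1,\dots,l_n$. Suppose $X$ is compact and the losses are smooth with values in $[0,\bar l\,]$. For $\lambda>0$, take

$$g=\frac1n\sum_i\Big(l_i+\frac\lambda2l_i^2\Big),\qquad \ell=\frac1n\sum_i l_i,\qquad h(y)=\frac{y^2}{2\lambda}\ \text{ on }Y=[0,\lambda\bar l\,].$$

Then $F=g-\frac\lambda2\ell^2$ is the mean loss plus $\lambda/2$ times the variance. The gradient $\nabla h^*(s)$ is the projection of $\lambda s$ onto $Y$, so $\nu=1$. Sampling one loss gives bounded oracles. Theorem 1 therefore yields an $\epsilon$-stationary point, in expectation, with $O(\epsilon^{-4})$ samples. For convex losses, Corollary 3(a) yields a nearly $\epsilon$-stationary point at the same cost without mini-batches.

## 6 Conclusion

The $O(\epsilon^{-4/\nu})$ guarantees for MSPG and St-SPG have a common proof. One proximal inequality shows that $f$ decreases up to an error $O(1/k)$, a weighted sum shows that the steps become short, and Fenchel inversion turns short steps into stationarity of $F$. The exponent $\nu$ enters only in the last step.

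## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

The chain rule gives $\nabla\psi(x)=\nabla\ell(x)^\top\nabla h^*(\ell(x))$, and Fenchel inversion gives $y=\nabla h^*(s)$. Subtract $\nabla\ell(x)^\top y$ from the first identity and use Assumption 1(1). ∎

### A.2 Proof of Lemma 2

Put $\delta=\|z^+-z\|$. The point $z^+$ minimizes a $(1/\eta+\gamma)$-strongly convex function, so

$$\langle\zeta,z^+-z\rangle+r(z^+)+\frac{\delta^2}{2\eta}+\frac{1/\eta+\gamma}{2}\|u-z^+\|^2\le\langle\zeta,u-z\rangle+r(u)+\frac{\|u-z\|^2}{2\eta}.$$

Add (3) evaluated at $z^+$, and use $B\delta-\frac{1-\eta L}{2\eta}\delta^2\le\frac{\eta B^2}{2(1-\eta L)}$. ∎

### A.3 Proof of Lemma 3

Summation by parts gives

$$\sum_{k=1}^Kk^\alpha a_k\le\sum_{k=1}^K\big(k^\alpha-(k-1)^\alpha\big)\Phi_k-K^\alpha\Phi_{K+1}+A\sum_{k=1}^Kk^{\alpha-1}\le(M+A)K^\alpha .$$

Divide by $\sum_{k=1}^K k^\alpha\ge K^{\alpha+1}/(\alpha+1)$. ∎

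### A.4 Proof of Theorem 1

The gradient $\nabla f_0(w)=(\nabla g(x)-\nabla\ell(x)^\top y,\,-\ell(x))$ is $L$-Lipschitz on $X\times Y$. Indeed, the changes in $\nabla g$ and $\nabla\ell$ contribute at most $(L_g+DL_\ell)\|x-x'\|$. The remaining vector $-(\nabla\ell(x')^\top(y-y'),\,\ell(x)-\ell(x'))$ has norm at most $G_\ell\|w-w'\|$.

The error $e_t=\zeta_t-\nabla f_0(w_{t-1})$ satisfies $\mathrm E\|e_t\|^2\le\sigma^2((1+D)^2+1)/(bt)$.

**Descent.** By smoothness, (3) holds for $\varphi=f_0$ at $z=w_{t-1}$ with $B=\|e_t\|$. Lemma 2 with $r=I_X+h$, $\gamma=0$ and $u=z$ gives

$$\frac{\|w_t-w_{t-1}\|^2}{2\eta}\le f(w_{t-1})-f(w_t)+\frac{\eta\|e_t\|^2}{2(1-\eta L)}.$$

Put $\rho_t^2=\|w_t-w_{t-1}\|^2+\|e_t\|^2$ and $\Phi_t=\mathrm Ef(w_{t-1})-\inf f$. Then $\mathrm E\rho_t^2/(2\eta)\le\Phi_t-\Phi_{t+1}+A/t$ for a constant $A$. Lemma 3 gives $\mathrm E\rho_\tau^2=O(1/T)$.

**Stationarity.** The vector

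$$(a_x,a_y)=\nabla f_0(w_t)-\zeta_t-(w_t-w_{t-1})/\eta$$

has norm at most $C\rho_t$, where $C=L+1+1/\eta$. The optimality condition for $w_t$ reads

$$a_x+\nabla\ell(x_t)^\top y_t\in\partial(g+I_X)(x_t),\qquad a_y+\ell(x_t)\in\partial h(y_t).$$

By (2) and Lemma 1,

$$\operatorname{dist}(0,\partial F(x_t))\le C\rho_t+G_\ell L_*(C\rho_t)^\nu .$$

Square this and use Jensen's inequality $\mathrm E\rho_\tau^{2\nu}\le(\mathrm E\rho_\tau^2)^\nu$ to obtain the rate. The number of samples is $\sum_{t\le T}\lceil bt\rceil=O(T^2)$. ∎

**Uniform sampling (Remark 1).** For $j\in\{1,2\}$ let $c_t=\mathrm E\operatorname{dist}(0,\partial F(x_t))^j$. The theorem with $\alpha=1$ and horizon $n$ gives $S_n:=\sum_{t\le n}tc_t=O(n^{2-j\nu/2})$. Hence

$$\frac1T\sum_{t\le T}c_t=\frac{S_T}{T^2}+\frac1T\sum_{n<T}\frac{S_n}{n(n+1)}.$$

This is $O(T^{-j\nu/2})$ if $j\nu<2$, and $O(\log T/T)$ if $j\nu=2$.

## Appendix B. Proofs for Section 4

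### B.1 Proof of Lemma 4

Model errors add under sums, by Minkowski's inequality. Three kinds of summand occur.

*A convex function whose oracle has second moment at most $s^2$.* It has a subgradient of norm at most $s$ at every point, so it is $s$-Lipschitz. Thus $B=s+\|\zeta\|$ works, and the model error is $2s$. This covers $h$, and also $g$ under the second-moment bound, with $s=\sigma$. It covers $-\langle y_k,\ell_k\rangle$ with $s=D(\sigma+G_\ell)$, or with $s=D\sigma$ under the second-moment bound.

*The linear function $-\langle\cdot,\ell(x_{k+1})\rangle$.* Take $B$ to be the norm of the noise. The model error is $\sigma$.

*An $L_g$-smooth $g$.* Put $c=M+DG_\ell$. Assumption 1(5) at $y=y_k$ gives $|g(x)-g(x')|\le c\max\{1,\|x-x'\|\}$ on $X$. Let $z$ and $u=z+\theta e$ lie in $X$, with $\|e\|=1$ and $\theta\ge0$. We claim that

$$g(u)-g(z)-\langle\nabla g(z),u-z\rangle\le(2c+L_g/2)\,\theta .$$

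For $\theta\le1$ this follows from smoothness. For $\theta>1$ we have $g(u)-g(z)\le c\theta$. Also $z+e\in X$, so smoothness gives

$$-\langle\nabla g(z),e\rangle\le g(z)-g(z+e)+L_g/2\le c+L_g/2 .$$

This proves the claim. Adding the norm of the noise gives model error $\sigma+2c+L_g/2$.

Summing the contributions proves the lemma. ∎

### B.2 Proof of Proposition 1

Let $H=\varphi+\frac\gamma2\|\cdot-z_1\|^2$ and $\Delta_t=\mathrm E\|z_t-z_*\|^2$. Apply Lemma 2 with $r=\frac\gamma2\|\cdot-z_1\|^2+I_\Omega$, $L=0$, $z=z_t$ and $u=z_*$. By convexity, the conditional mean of $\varphi(z_t)+\langle\zeta_t,z_*-z_t\rangle$ is at most $\varphi(z_*)$. Therefore

$$\mathrm EH(z_{t+1})-H(z_*)\le\frac\gamma8\big(t\Delta_t-(t+4)\Delta_{t+1}\big)+\frac{2\beta^2}{\gamma t}. \tag{5}$$

The oracle has bounded variance, so the same inequality shows successively that these expectations are finite.

Replace $t+4$ by $t+2$ and multiply by $t+1$. The distance terms become consecutive differences of $\frac\gamma8t(t+1)\Delta_t$. Summing over $t\le n:=T-1$ gives

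$$\sum_{t=2}^Tt\,\big(\mathrm EH(z_t)-H(z_*)\big)\le\frac\gamma4\Delta_1+N,\qquad N=\frac{2\beta^2}\gamma\sum_{t=1}^n\Big(1+\frac1t\Big). \tag{6}$$

Put $W=T(T+1)/2\ge3$, so the weights in (6) sum to $W-1$. Strong convexity gives $H(z_*)\le H(z_1)-\frac\gamma2\Delta_1$. By Jensen's inequality,

$$\mathrm EH(\hat z)-H(z_1)\le\frac1W\Big(\frac\gamma4-\frac\gamma2(W-1)\Big)\Delta_1+\frac NW\le-\frac\gamma4\Delta_1+\frac NW .$$

Since $\sum_{t\le n}1/t\le1+\ln n\le3+n/16$, the sum in $N$ is at most $\frac{17}{16}(n+3)$. Also $W\ge n(n+3)/2$, so $N/W\le17\beta^2/(4\gamma n)$. Finally, substitute $H(z_1)=\varphi(z_1)$ and $H(\hat z)\ge\varphi(\hat z)+\frac\gamma4\|\hat z-z_1\|^2$. ∎

**The other step size (Remark 3).** Take $\eta_t=3/(\gamma(t+1))$ and allow any $L\le\gamma/3$ in (3). This includes every $L$-smooth subproblem with $\gamma\ge3L$, with $B$ the norm of the noise.

The noise term in (5) remains valid because $1/\eta_t-L\ge\gamma t/4$. The distance terms become $\frac\gamma6((t+1)\Delta_t-(t+4)\Delta_{t+1})$. They still telescope after multiplication by $t+1$, because $(t+1)(t+4)\ge(t+2)^2$. Thus (6) holds with $\frac{2\gamma}3\Delta_1$ in place of $\frac\gamma4\Delta_1$. Since $\big(\frac{W-1}2-\frac23\big)/W\ge\frac19$, Proposition 1 holds with $\gamma/9$ in place of $\gamma/4$ on its left side.

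### B.3 Proof of Theorem 2

We have $f(x,y_k)\le f_x^k(x)+h(y_k)$ on $X$, with equality at $x_k$. In the bi-convex case this is an identity, and in the DC case it follows from $\ell\ge\ell_k$ and $y_k\ge0$. Also $f(x_{k+1},\cdot)-f_y^k$ is constant. Hence

$$\big[f_x^k(x_k)-f_x^k(x_{k+1})\big]+\big[f_y^k(y_k)-f_y^k(y_{k+1})\big]\le f(x_k,y_k)-f(x_{k+1},y_{k+1}).$$

Let $4a_k$ be the left side of the theorem with $k$ in place of $\tau$, and let $\Phi_k=\mathrm Ef(x_k,y_k)-\inf f$. Apply Proposition 1 to each of the two calls in stage $k$, conditionally on the history before that call. Adding the results gives

$$a_k\le\Phi_k-\Phi_{k+1}+\frac{17(\beta_x^2+\beta_y^2)}{4k}.$$

Lemma 3 gives the main bound. The statement about the brackets is the inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$. In the second-moment case,

$$17(\beta_x^2+\beta_y^2)=17\sigma^2\big(4(1+D)^2+9\big)\le17\cdot16\,\sigma^2(1+D^2)=8G_0,$$

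because $12D^2-8D+3>0$. ∎

### B.4 Proof of Corollary 3

Let $\rho_k=\max\{\|x_k-v_k\|,\|x_{k+1}-x_k\|,\|y_k-u_k\|\}$. Theorem 2 gives $\mathrm E\rho_\tau^2=O(1/K)$. By Jensen's inequality, $\mathrm E\rho_\tau=O(K^{-1/2})$ and $\mathrm E\rho_\tau^\nu=O(K^{-\nu/2})$.

Put $p_k=x_k$ in the DC case and $p_k=v_k$ in the bi-convex case. Optimality of $v_k$ and $u_k$ gives

$$q_k:=\nabla\ell(p_k)^\top y_k+\gamma(x_k-v_k)\in\partial(g+I_X)(v_k),\qquad s_k:=\ell(x_{k+1})+\mu(y_k-u_k)\in\partial h(u_k).$$

For $x\in\{x_k,v_k\}$ we have $\|s_k-\ell(x)\|\le(\mu+2G_\ell)\rho_k$. Lemma 1 with $y=u_k$ and the triangle inequality give

$$\|q_k-\nabla\psi(x)\|\le(\gamma+G_\ell)\rho_k+G_\ell L_*(\mu+2G_\ell)^\nu\rho_k^\nu+D\|\nabla\ell(p_k)-\nabla\ell(x)\|. \tag{7}$$

(a) Take $x=v_k$. By (2), $q_k-\nabla\psi(v_k)\in\partial F(v_k)$. The last term of (7) vanishes in the bi-convex case, and it is at most $DL_\ell\rho_k$ if $\ell$ is smooth.

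(b) Take $x=x_k=p_k$, so the last term of (7) vanishes. The vector $n_k=q_k-\nabla g(v_k)$ lies in $N_X(v_k)$, and

$$\|\nabla F(x_k)+n_k\|\le\|q_k-\nabla\psi(x_k)\|+L_g\rho_k .$$

(c) In the DC case this is (b) with $N_X=\{0\}$. In the bi-convex case each $f(\cdot,y)$ is convex and, by Assumption 1(5), bounded on $\mathbb R^d$. It is therefore constant, and so $\nabla F=0$.

Taking expectations at $k=\tau$ proves the rates. The first $K$ stages take $O(K^2)$ iterations. ∎

## Appendix C. Examples

These examples justify Remarks 1, 2 and 4, and the proofs do not depend on them. In each of them $\ell=0$ and $h=I_{\{0\}}$ have exact oracles. Thus $F=g$, and we may take $D=0$ and $\nu=1$.

**Example 1 (uniform sampling).** Let $g(x)=x^2/2$ on $[-1,1]$, with symmetric gradient noise $\pm1$, $x_0=0$ and $\eta<1$. The MSPG iterates $x_t=(1-\eta)x_{t-1}-\eta e_t$ stay in $(-1,1)$, and $\mathrm Ex_t^2\ge\eta^2/\lceil bt\rceil$. For uniform $\tau$, the mean-square stationarity measure is therefore $\Omega(\log T/T)$.

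**Example 2 ($G$ versus $G^2$).** Let $g=0$ on $\mathbb R$, with symmetric gradient noise $\pm\sigma$ and $\gamma=\mu=K=1$. Then $M=0$, $G=34\sigma^2$ and $|x_2-x_1|^2=(8\sigma/15)^2$. This exceeds $8G^2(\alpha+1)$ for small $\sigma>0$.

**Example 3 (a variance bound alone).** Let $\gamma=\mu=K$, so every stage has length $2$. With either step size rule, let $g(x)=\frac32(\gamma+1/\eta_1)x^2$ on $[-2,2]$, with exact gradients and $x_1=1$. Each stage has $z_2=-2z_1$, so $x_{k+1}=-x_k$ and $|x_{k+1}-x_k|^2=4$. However, $G=0$ and $M\le10\gamma$, so the printed bound is at most $40(\alpha+1)/K$. This is less than $4$ for large $K$.

**Example 4 (constraints).** Let $g(x)=x$ on $[0,1]$ and $x_1\in(0,1)$. Each stage gives positive weight to its starting point, so every $x_k$ lies in $(0,1)$. Hence $|\nabla F(x_k)|=\operatorname{dist}(0,\partial F(x_k))=1$ for all $k$.
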